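# Surrogate Ratios for Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the flow that minimizes the $q$-norm of the edge loads approximates the minimum $p$-norm. We consider splittable flows in undirected graphs with $m$ edges, and fix $1<q<\infty$.

For $1<p<\infty$, we prove that the ratio is $O(\mu^{|1/p-1/q|})$, where $\mu$ is a Poincaré constant of the graph. On graphs of conductance $\Phi$ one may take $\mu=\Phi^{-q/(q-1)}$ for one commodity and $\mu=(\log m/\Phi)^{q/(q-1)}$ for many commodities. Both bounds are tight up to factors depending on $p$ and $q$. For $p=1$, the worst ratio is $\Theta(\log m/\Phi)$ in both models.

For the maximum load, the two models behave very differently. With one commodity the worst ratio is $\Theta((\log m/\Phi)^{1/(q-1)})$. With many commodities it is $\Phi^{-1/(q-1)}2^{\sqrt{2\log_2 m/(q-1)}}$, up to a polylogarithmic factor. Consequently, on graphs of constant conductance, an exponent $q=O(\log\log m)$ approximates the minimum congestion within a constant factor for one commodity, whereas $q=\Omega(\log m)$ is necessary for many.

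**Keywords and phrases** surrogate optimization, $p$-norm flow, multicommodity flow, expander, selfish routing

## 1 Introduction

One often optimizes a convenient objective in place of the objective of interest. Kawase and Makino [10] measured the resulting loss by the *surrogate ratio*. Between the $p$- and $q$-norms in dimension $m$, this ratio is at most $m^{|1/p-1/q|}$. They showed that, for maximization over a $\mu$-extendible system, the dimension can be replaced by $\mu$, however large the ground set is.

Most of the examples that motivate their definition are minimization problems, which their theorem does not cover. We find a parameter that plays the role of $\mu$ for minimizing the loads of a network flow. Norm surrogates arise in this problem in three ways.

**Fast algorithms:** Maximum flow amounts to minimizing the $\infty$-norm of the loads. Fast algorithms work instead with the 2-norm [5] or with a $q$-norm for large $q$ [12]. The dimension bound guarantees that a single $q$-norm minimization loses only a constant factor when $q$ is of order $\log m$. We would like to know when a smaller exponent suffices.

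**Competing objectives:** The 1-norm measures the total use of the network, and the $\infty$-norm measures its bottleneck. An operator who chooses one exponent needs to know the loss under the others.

**Selfish routing:** Suppose that an edge with load $x$ has delay $x^{q-1}$ and that each infinitesimal user takes a fastest path. The resulting Wardrop equilibrium minimizes the $q$-norm of the loads [2]. Hence the surrogate ratio is exactly the price of anarchy when the social cost is the $p$-norm of the loads.

### Our model

Let $G=(V,E)$ be a connected undirected graph with $m\ge2$ edges. Parallel edges are allowed, and can represent integer capacities. We consider two kinds of feasible region $S\subseteq\mathbb R_+^E$.

- **One commodity.** We are given a nonzero supply vector $b\in\mathbb R^V$ with sum zero. The set $S$ consists of the vectors $(|f_e|)_{e\in E}$, where $f$ is a flow with net outflow $b$.
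- **Many commodities.** We are given pairs of distinct vertices with positive demands. Each demand is split among paths joining its pair, and $S$ consists of the resulting vectors of total edge loads.

Throughout, $1<q<\infty$ and $1\le p\le\infty$. In both models the $q$-norm has a unique minimizer $x\in S$, which we call *$q$-optimal*. The surrogate ratio is
$$\rho(S,p,q)=\|x\|_p\,/\min\{\|y\|_p: y\in S\}.$$
We abbreviate
$$d=q-1,\qquad s=q/(q-1).$$

Write $\mathbb E_{u,v}$ for the expectation over independent vertices chosen proportionally to their degrees. For a pseudometric $\sigma$ on $V$ and an edge $e=uv$, put $\sigma(e)=\sigma(u,v)$. Consider the Poincaré inequality
$$\mathbb E_{u,v}\,\sigma(u,v)^s\le\frac{\mu}{m}\sum_{e\in E}\sigma(e)^s. \tag{1}$$
Let $\mu_{\rm met}$ be the least $\mu$ for which (1) holds for all pseudometrics. Let $\mu_{\rm line}$ be the least $\mu$ for which it holds for all *line metrics*, namely those of the form $|g(u)-g(v)|$ with $g:V\to\mathbb R$.

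For $U\subseteq V$, let $\operatorname{vol}(U)$ be the sum of its degrees and $\partial U$ the set of edges leaving it. For $0<\Phi\le1$, the graph is a *$\Phi$-expander* if
$$|\partial U|\ge\Phi\min\{\operatorname{vol}(U),\operatorname{vol}(V\setminus U)\}\quad\text{for all }U\subseteq V.$$
For such a graph we put $L=(1+\ln m)/\Phi$.

The notation $\lesssim$, $\gtrsim$ and $\asymp$ hides positive factors depending only on the exponents involved, never on the graph or the demands. We write $\log$ for the binary logarithm.

### Our results

Our first theorem states that, on every graph and for $1<p<\infty$,
$$\rho(S,p,q)\lesssim\mu^{|1/p-1/q|},$$
where $\mu=\mu_{\rm line}$ for one commodity and $\mu=\mu_{\rm met}$ for many. Thus a Poincaré constant takes the place of the dimension. In particular, on a graph of constant conductance, a $q$-optimal single-commodity flow is a constant-factor approximation for every fixed $1<p<\infty$.

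We also determine the behavior at $p=1$ and $p=\infty$. Table 1 lists the worst ratios over $\Phi$-expanders.

**Table 1** Worst surrogate ratios on $\Phi$-expanders, where $L=(1+\ln m)/\Phi$. The last entry is tight up to a factor $O((\log m)^s)$. The others are tight up to factors depending on $p$ and $q$.

| | $p=1$ | $1<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| one commodity | $L$ [Thm. 10] | $\Phi^{-s\lvert1/p-1/q\rvert}$ [Thm. 6] | $L^{1/d}$ [Thm. 13] |
| many commodities | $L$ [Thm. 10] | $L^{s\lvert1/p-1/q\rvert}$ [Thm. 6] | $\Phi^{-1/d}\,2^{\sqrt{(2/d)\log m}}$ [Thm. 16] |

Here and below, *tight* means that matching examples exist for every $\Phi$ below an absolute constant. When the bound involves $m$, they exist for infinitely many $m$. Our examples have unbounded degrees.

The last column determines how large the exponent must be. For one commodity, $q\ge1+\ln(2L)/\ln(1+\varepsilon)$ gives congestion within $1+\varepsilon$ of the minimum. For many commodities, a constant ratio requires $q=\Omega(\log m)$ even on $1/3$-expanders.

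Finally, for one commodity and $q\ge2$, the $q$-optimal flow is an $8L$-approximation for all monotone symmetric norms at once. No choice of flow improves this by more than a constant factor in the worst case.

### Related work

Simultaneous approximation of many norms was studied by Azar et al. [1] for load balancing. Hassin and Rubinstein [7] used norm surrogates to obtain robust matchings. For atomic games with polynomial delays on arbitrary networks, the price of anarchy for the maximum load is polynomial in $m$ [9].

The closest results concern electrical flows, which are the 2-optimal single-commodity flows. Following Lawler and Narayanan [13] and Kelner and Maymounkov [11], Florescu, Kyng, Probst Gutenberg and Sachdeva [6] proved that electrical routing on $\Phi$-expanders is $O(L)$-competitive for the 1- and $\infty$-norms, and that this is tight. They treated intermediate norms by interpolation. Thus the two endpoint upper bounds in the first row of Table 1 are known for $q=2$, and the all-norm bound for $q=2$ follows from them by linear interpolation. Section 5 adapts the level-set method used for electrical flows.

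Interpolation applies because an electrical flow depends linearly on its demands. This fails for $q\ne2$. It also fails for $q=2$ with many commodities, since their loads add and do not cancel. The distinction matters: by Theorem 16, the multicommodity flow of minimum 2-norm can have much greater congestion than the superposition of electrical flows analyzed in [6].

For one commodity, our first theorem is a discrete relative of the nonlinear Calderón–Zygmund estimates of Iwaniec [8]. In Euclidean domains, such estimates do not extend to the full range that Iwaniec conjectured [19]. Testing against a power of the potential goes back to Moser [18]. With many commodities there is no single potential, so we deform the shortest-path metric instead, in the spirit of the conformal deformations in [3]. The comparison between Poincaré constants and conductance is standard; see Matoušek [17].

## 2 Optimal flows and expanders

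This section collects the facts used in both the upper and the lower bounds. The first is the usual optimality condition for a differentiable convex objective.

▶ **Proposition 1** (see, e.g., [2]). *Given a flow with load vector $x$, let $\ell_e=x_e^d$.*

*(a) A single-commodity flow is $q$-optimal if and only if there is a potential $\varphi:V\to\mathbb R$ such that $|\varphi(u)-\varphi(v)|=\ell_e$ for every edge $e=uv$, and the flow runs from higher to lower potential.*

*(b) A multicommodity flow is $q$-optimal if and only if it uses only shortest paths for the lengths $\ell$.*

For the $q$-optimal flow, define $\operatorname{dist}(u,v)$ to be $|\varphi(u)-\varphi(v)|$ in case (a), and the shortest-path distance in case (b). In both cases $\operatorname{dist}(e)=\ell_e$ for every edge. In case (b) this holds because an edge of positive length lies on a used path.

Call a path *geodesic* if its $\ell$-length equals the distance between its ends. In both models, $x$ is the load of a flow along geodesics. In case (a), we obtain it by decomposing the acyclic optimal flow into paths from supply vertices to demand vertices. The triangle inequality gives the following fact.

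> **(G)** The part of a geodesic between its first and last vertices in a ball of radius $t$ has length at most $2t$.

For $r>0$, let $\psi_r(a)=\operatorname{sign}(a)|a|^r$. If $a$ and $b$ are not both zero, then
$$|\psi_r(a)-\psi_r(b)|\asymp|a-b|\max\{|a|,|b|\}^{r-1}. \tag{2}$$
Indeed, by symmetry and scaling we may take $a=1$ and $-1\le b<1$. The quotient of the two sides is then continuous and positive, and tends to $r$ as $b\to1$.

▶ **Proposition 2** (Bourgain [4]; see also [14]). *For $1\le s<\infty$, every $n$-point metric space embeds into $\ell_s$ with distortion $O(\log n)$.*

▶ **Lemma 3.** *Every $\Phi$-expander satisfies $\mu_{\rm line}\lesssim\Phi^{-s}$ and $\mu_{\rm met}\lesssim L^s$.*

**Proof.** Shift $g:V\to\mathbb R$ so that both $\{g>0\}$ and $\{g<0\}$ have volume at most $m$. Put $B=\sum_v\deg(v)|g(v)|^s$. Integrating the expansion inequality over the level sets of $\psi_s\circ g$, and then applying (2) and Hölder's inequality, gives
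$$\Phi B\le\sum_{uv\in E}|\psi_s(g(u))-\psi_s(g(v))|\lesssim\Big(\sum_{uv\in E}|g(u)-g(v)|^s\Big)^{1/s}B^{1-1/s}.$$
Since $\mathbb E_{u,v}|g(u)-g(v)|^s\lesssim B/m$, the first claim follows. For the second, embed the pseudometric by Proposition 2 and sum the first claim over the coordinates. ◀

The remaining two facts are needed only for the examples.

▶ **Lemma 4.** *Replacing each edge of a $\Phi$-expander by a path of at most $k$ edges gives a $\Phi/(4k)$-expander.*

**Proof.** Let $U$ be a vertex set of the new graph, and let $U_0$ consist of its original vertices. By taking complements, assume that $U_0$ has at most half of the original volume. Then the original volume of $U_0$ is at most $|\partial U|/\Phi$. Each new path that meets $U$ has an end in $U_0$ or contains an edge of $\partial U$. Therefore $\operatorname{vol}(U)\le2k(1+1/\Phi)|\partial U|$. ◀

▶ **Proposition 5** (Lubotzky, Phillips and Sarnak [15]). *There is an absolute constant $c>0$ such that, for infinitely many $N$, there is a 6-regular $c$-expander $H_N$ on $N$ vertices with girth greater than $2g$, for an integer $g=\Theta(\log N)$.*

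## 3 Surrogate ratios for $1<p<\infty$

Here we prove that the Poincaré constant can replace the dimension.

▶ **Theorem 6.** *Let $1<p<\infty$. On every graph,*
$$\rho(S,p,q)\lesssim\mu^{|1/p-1/q|},$$
*where $\mu=\mu_{\rm line}$ for one commodity and $\mu=\mu_{\rm met}$ for many commodities. On $\Phi$-expanders this gives the bounds $\Phi^{-s|1/p-1/q|}$ and $L^{s|1/p-1/q|}$, respectively. Both are tight up to factors depending on $p$ and $q$.*

We begin with the examples. In each of them, the $q$-optimal flow is divided between a few heavily loaded edges and many lightly loaded ones.

▶ **Lemma 7.** *For every sufficiently small $\Phi$, there is a single-commodity instance on a $\Phi$-expander with $\rho\gtrsim\Phi^{-s|1/p-1/q|}$. There are also arbitrarily large multicommodity instances on $\Phi$-expanders with $\rho\gtrsim L^{s|1/p-1/q|}$.*

**Proof.** *One commodity.* Let $k$ be a positive integer, $a=k^{1/d}$ and $n=\lceil a\rceil$. Join two vertices by one edge and by $n$ disjoint paths of $k$ edges. By Lemma 4 this is a $1/(4k)$-expander, so we may choose $k\asymp1/\Phi$.

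Send $a$ units over the edge and one unit over each path. This flow is $q$-optimal by Proposition 1, and its $p$-norm is at least $\max\{a,(nk)^{1/p}\}$. Using only the edge gives $p$-norm at most $3a$. Using only the paths gives $p$-norm at most $2(nk)^{1/p}$. Since $a=k^{s/q}$ and $nk\asymp k^s$, we obtain $\rho\gtrsim k^{s|1/p-1/q|}$.

*Many commodities.* Take $H_N$ with $N\ge k$ and $g\ge2$. Put $a=(gk/2)^{1/d}$ and $n=\lceil ag\rceil$. Replace each edge by $n$ disjoint paths of $k$ edges. Then add a hub joined by one edge to each vertex of $H_N$.

Before subdivision, this graph has conductance bounded below by an absolute constant. Indeed, suppose a set contains $j\le N/2$ vertices of $H_N$. Its volume is at most $7nj$, plus $N$ if it contains the hub. Its boundary has at least $6cnj$ edges, plus $N/2$ if it contains the hub. By Lemma 4 we may therefore choose $k\asymp1/\Phi$, and then $gk\asymp L$.

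Give each unordered pair at distance $g$ in $H_N$ the demand
$$\frac{n}{g\,5^{g-1}}+\frac{a}{6\cdot5^{g-1}}.$$
Spread the first part evenly over the copies of the unique shortest path in $H_N$, and send the second part through the hub. Each vertex of $H_N$ belongs to $6\cdot5^{g-1}$ pairs, and each edge lies on $g5^{g-1}$ of these paths. Hence hub edges have load $a$, and all other edges have load 1. Every used path has $\ell$-length $gk$ and is shortest, so the flow is $q$-optimal.

Its $p$-norm is at least $N^{1/p}\max\{a,(3nk)^{1/p}\}$. Routing everything through the hub gives $p$-norm at most $13aN^{1/p}$. Avoiding the hub gives $p$-norm at most $2(3Nnk)^{1/p}$. Since $a^q\asymp nk\asymp(gk)^s$, the claim follows. ◀

For the upper bound, fix a vertex $o$ and define
$$h(v)=\operatorname{dist}(o,v),\qquad M(u,v)=\max\{h(u),h(v)\}.$$
For an edge $e=uv$, write $M_e=M(u,v)$. Note that $\operatorname{dist}(u,v)\le2M(u,v)$. The next lemma shows that the optimal flow remains nearly shortest when lengths are multiplied by a power of the height $h$.

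▶ **Lemma 8.** *For every $r>0$ there is a pseudometric $\sigma$, which is a line metric in the single-commodity case, such that*
$$\sigma(u,v)\asymp\operatorname{dist}(u,v)\,M(u,v)^{r-1}\quad\text{for all }u,v\in V, \tag{3}$$
$$\sum_ex_e\sigma(e)\lesssim\sum_ey_e\sigma(e)\quad\text{for all }y\in S. \tag{4}$$
*The right-hand side of (3) is read as zero when $\operatorname{dist}(u,v)=0$.*

**Proof.** *One commodity.* Put $g(v)=\psi_r(\varphi(v)-\varphi(o))$ and $\sigma(u,v)=|g(u)-g(v)|$. Then (3) follows from (2). Every feasible flow $f$ satisfies
$$\sum_vb_vg(v)=\sum_{e=(u,v)}f_e\,(g(u)-g(v)),$$
where the edges are oriented arbitrarily. The right-hand side is at most $\sum_e|f_e|\sigma(e)$. Equality holds for the optimal flow, because $\psi_r$ is increasing. This proves (4).

*Many commodities.* Put $w_e=\ell_eM_e^{r-1}$, with $w_e=0$ if $\ell_e=0$, and let $\sigma$ be the shortest-path pseudometric for $w$. Fix $u,v$ and write $\delta=\operatorname{dist}(u,v)$ and $H=M(u,v)$. If $\delta=0$, every geodesic between them has $w$-length zero. So assume that $\delta>0$ and $h(u)=H$.

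We claim that every $u$–$v$ path has $w$-length $\gtrsim\delta H^{r-1}$. Take its shortest initial part of $\ell$-length at least $\delta/4$. Each edge in this part starts within distance $\delta/4\le H/2$ of $u$. Thus
$$\max\{H/2,\ell_e/2\}\le M_e\le3H/2+\ell_e.$$
If $\ell_e\le H$, then $w_e\asymp\ell_eH^{r-1}$. Otherwise $w_e\asymp\ell_e^r\ge H^r$. In either case $w_e\gtrsim\min\{\ell_e,H\}H^{r-1}$, and summing proves the claim.

Conversely, every $u$–$v$ geodesic has $w$-length $\lesssim\delta H^{r-1}$. Its vertices have height at most $H+\delta/2\le2H$, so its edges with $M_e\ge H/2$ contribute $\lesssim\delta H^{r-1}$. If it has any other edge, then $\delta>H/2$. By (G), for each $j\ge1$, its edges with $2^{-j-1}H\le M_e<2^{-j}H$ have total $\ell$-length at most $2^{1-j}H$. These remaining edges therefore contribute
$$\lesssim\sum_{j\ge1}(2^{-j}H)^r\lesssim H^r\lesssim\delta H^{r-1}.$$

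The two claims give (3). Let commodity $i$ have ends $u_i,v_i$ and demand $D_i$. Since $x$ uses only geodesics, the claims also give
$$\sum_ex_e\sigma(e)\le\sum_ex_ew_e\lesssim\sum_iD_i\,\sigma(u_i,v_i)\le\sum_ey_e\sigma(e).\qquad◀$$

▶ **Lemma 9.** *For $1<p<\infty$ and every $y\in S$, we have $\|x\|_p\lesssim\mu^{|1/p-1/q|}\|y\|_p$, with $\mu$ as in Theorem 6.*

**Proof.** Choose $o$ to minimize $\mathbb E_v\operatorname{dist}(o,v)^{p/d}$, and put $B=\mathbb E_{u,v}\operatorname{dist}(u,v)^{p/d}$. Then $\mathbb E_vh(v)^{p/d}\le B$. Define
$$z_e=M_e^{1/d},\qquad Z=\sum_ez_e^p,\qquad A=\sum_ex_e^qz_e^{p-q}.$$
We omit edges with $z_e=0$, which have $x_e=0$. We have $x_e\lesssim z_e$ and $Z\le2mB$.

First apply Lemma 8 with $r=(p-1)/d$. Then $\sigma(e)\asymp x_e^dz_e^{p-q}$, so (4) yields
$$A\lesssim\sum_ey_e\,x_e^dz_e^{p-q}. \tag{5}$$

Next apply Lemma 8 with $r=p/q$. Now $rs=p/d$ and $\sigma(e)^s\asymp x_e^qz_e^{p-q}$. We claim that $B\lesssim\mathbb E_{u,v}\sigma(u,v)^s$. If $r\ge1$, this follows from $\sigma\gtrsim\operatorname{dist}^r$. If $r<1$, then (3) and Hölder's inequality give
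$$B\asymp\mathbb E\big[\sigma^{rs}M^{rs(1-r)}\big]\le(\mathbb E\sigma^s)^r(\mathbb EM^{rs})^{1-r}\le(\mathbb E\sigma^s)^r(2B)^{1-r},$$
which again proves the claim. By (1), we conclude that
$$Z\lesssim\mu A. \tag{6}$$

**Case 1.** $p\ge q$. The summand in (5) equals
$$y_e\,(x_e^qz_e^{p-q})^{1-1/q}\,(z_e^p)^{1/q-1/p}.$$
Hölder's inequality and (6) give $A\lesssim\|y\|_pA^{1-1/q}(\mu A)^{1/q-1/p}$. Since $x_e\lesssim z_e$, we obtain
$$\|x\|_p\lesssim A^{1/p}\lesssim\mu^{1/q-1/p}\|y\|_p.$$

**Case 2.** $p<q$. Let $p'=p/(p-1)$. Since $dp'>q$ and $x_e\lesssim z_e$,
$$(x_e^dz_e^{p-q})^{p'}=z_e^p(x_e/z_e)^{dp'}\lesssim x_e^qz_e^{p-q}.$$
Thus (5) gives $A\lesssim\|y\|_pA^{1/p'}$, that is, $A^{1/p}\lesssim\|y\|_p$. Another application of Hölder's inequality gives
$$\|x\|_p^p\le A^{p/q}Z^{1-p/q}\lesssim\mu^{1-p/q}A.$$
Taking $p$-th roots finishes the proof. ◀

Lemmas 3, 7 and 9 together prove Theorem 6.

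## 4 Surrogate ratios for the 1-norm

At $p=1$, the preceding proof would need Lemma 8 with $r=0$. A logarithm now appears even for one commodity. We show that many commodities do not introduce a second one.

▶ **Theorem 10.** *On $\Phi$-expanders, $\rho(S,1,q)\lesssim L$ in both models. This is tight already for a single pair of terminals.*

The following graph serves as the example here and in Section 5. Take $H_N$ with $N\ge k$, and put $n=\lceil2^s(gk)^{1/d}\rceil+gk$. Replace each edge by $n$ disjoint paths of $k$ edges. Then add one edge $e^*=u^*v^*$ between two vertices at distance $g$ in $H_N$, and call the result $G^*$. As in Lemma 7, we can choose $k\asymp1/\Phi$ so that $G^*$ is a $\Phi$-expander and $gk\asymp L$.

▶ **Lemma 11.** *For a unit demand between $u^*$ and $v^*$ in $G^*$, we have $\rho(S,1,q)\ge gk/2$.*

**Proof.** Splitting the demand over $n$ edge-disjoint paths of $gk$ edges gives $\|y\|_q^q=gk/n^d\le2^{-q}$. Hence $x_{e^*}\le1/2$. The remaining flow travels at least $gk$ edges, whereas the minimum 1-norm is 1. ◀

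For the upper bound, let $R$ be the least radius of a closed ball, in the pseudometric $\operatorname{dist}$, that has volume greater than $m$. Take its center as $o$, and define $h$ and $M_e$ as before. By the minimality of $R$,
$$\Pr_v[\operatorname{dist}(u,v)\ge R]\ge1/2\quad\text{for every }u\in V. \tag{7}$$

▶ **Lemma 12.** *On a $\Phi$-expander, $\rho(S,1,q)\lesssim L$ in both models.*

**Proof.** Scale the total demand to 1. Then every feasible vector has 1-norm at least 1, so it suffices to show that $\|x\|_1\lesssim L$. We have $x_e\le1$, and hence $h\le m$. Put $R'=\max\{R,m^{-d}\}$. Call an edge *inner* if $M_e\le2R'$, and *outer* otherwise.

*Inner edges.* By (G), $\sum_{\rm inner}x_e^q=\sum_{\rm inner}x_e\ell_e\le4R'$. Therefore
$$\sum_{\rm inner}x_e\le(4R')^{1/q}m^{d/q}. \tag{8}$$
If $R'=m^{-d}$, this is $O(1)$. Otherwise $R'=R>0$. Put $a(v)=\max\{0,2R-h(v)\}$ and
$$\sigma(u,v)=\min\{\operatorname{dist}(u,v),\,a(u)+a(v)\}.$$
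This is a pseudometric, since $a$ is nonnegative and 1-Lipschitz. We have $a\ge R$ on more than half of the volume, so (7) gives $\mathbb E_{u,v}\sigma(u,v)^s\ge R^s/4$.

Each geodesic has $\sigma$-length at most $8R$. Indeed, the part between its first and last vertices of height at most $2R$ contributes at most $4R$. The two adjacent edges contribute at most $2R$ each, and the other edges contribute nothing. Since $\sigma(e)^{s-1}\le\ell_e^{1/d}=x_e$, it follows that
$$\sum_e\sigma(e)^s\le\sum_ex_e\sigma(e)\le8R.$$
Now (1) gives $mR^{1/d}\le32\mu_{\rm met}\lesssim L^s$. Thus the right-hand side of (8) is $\lesssim L$.

*Outer edges.* Put $A=\sum_{e:M_e>R'}x_e\ell_e/M_e$. By (G), each range $t<M_e\le2t$ contributes at most 4. As $m^{-d}\le R'$ and $M_e\le m$, we get $A\lesssim\log m$.

The function $g=\max\{0,h^{1/q}-(R')^{1/q}\}$ vanishes on more than half of the volume. At the higher end of an outer edge $e$, it satisfies $g^s\gtrsim M_e^{1/d}$. Applying (1) to its line metric, and using (2) and Lemma 3, gives
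$$\sum_{\rm outer}M_e^{1/d}\lesssim\Phi^{-s}\sum_{e:M_e>R'}\big(\ell_eM_e^{1/q-1}\big)^s=\Phi^{-s}A.$$
By Hölder's inequality,
$$\sum_{\rm outer}x_e\le A^{1/q}\Big(\sum_{\rm outer}M_e^{1/d}\Big)^{1/s}\lesssim A/\Phi\lesssim L.\qquad◀$$

Theorem 10 follows from Lemmas 11 and 12.

## 5 Surrogate ratios for the ∞-norm: one commodity

With one commodity, the level sets of the potential give explicit constants. They also allow us to treat all monotone symmetric norms together.

▶ **Theorem 13.** *Consider one commodity on a $\Phi$-expander.*

*(a) For every $1<q<\infty$, we have $\rho(S,\infty,q)\le(2L)^{1/d}$.*

*(b) If $q\ge2$, then $\|x\|\le8L\,\|y\|$ for every $y\in S$ and every monotone symmetric norm $\|\cdot\|$.*

*Part (a) is tight up to a factor depending on $q$. Part (b) is tight up to a constant factor, even if $x$ is replaced by an arbitrary feasible vector.*

Both examples use the graph $G^*$.

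▶ **Lemma 14.** *On $G^*$ there is a supply vector with $\rho(S,\infty,q)\ge(gk)^{1/d}/2$. There is also a supply vector for which every flow loses a factor of at least $gk/2$ in the 1-norm or in the $\infty$-norm.*

**Proof.** Let $\varphi$ be the hop distance from $u^*$ in $G^*-e^*$. On each edge $uv$ of $G^*$, send $|\varphi(u)-\varphi(v)|^{1/d}$ units toward the lower potential. This flow is $q$-optimal for its own supply vector. It has load $(gk)^{1/d}\le n$ on $e^*$ and load at most 1 elsewhere. Rerouting the flow on $e^*$ over $n$ edge-disjoint paths gives congestion at most 2.

For the second claim, take a unit demand between $u^*$ and $v^*$. The minimum 1-norm is 1, and the minimum $\infty$-norm is at most $1/n\le1/(gk)$. Any flow either puts load at least $1/2$ on $e^*$ or has 1-norm at least $gk/2$. ◀

▶ **Lemma 15.** *The inequalities in Theorem 13(a) and (b) hold.*

**Proof.** Shift $\varphi$ so that $\{\varphi>0\}$ and $\{\varphi<0\}$ both have volume at most $m$. For $t\ge0$, let $U_t=\{\varphi>t\}$. For an edge $e=uv$ with $\ell_e>0$, let $\theta_e(t)$ be the fraction of the interval between $\varphi(u)$ and $\varphi(v)$ that lies above $t$. The function $N(t)=\sum_e\theta_e(t)$ is continuous and piecewise linear. Apart from finitely many points of nondifferentiability,
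$$N(t)\le\operatorname{vol}(U_t)\le m,\qquad -N'(t)=\sum_{e\in\partial U_t}x_e^{-d}.$$

When $U_t\ne\emptyset$, we have $|\partial U_t|\ge\max\{1,\Phi N(t)\}$. Let $\alpha(t)$ be the average of $x_e$ over $\partial U_t$. All optimal flow across this cut leaves $U_t$. Hence $\alpha(t)$ is at most the average of $y_e$ over the same cut, for every $y\in S$. By Jensen's inequality,
$$-N'(t)\ge\alpha(t)^{-d}\max\{1,\Phi N(t)\}.$$
Since $\int_0^m\mathrm dN/\max\{1,\Phi N\}\le L$, we obtain the following implication:
$$\text{if }U_t\ne\emptyset\text{ and }\alpha(t)\le a\text{ for all }0\le t<t_1,\text{ then }t_1\le a^dL. \tag{9}$$

For (a), take $a=\|y\|_\infty$ and apply (9) to both $\varphi$ and $-\varphi$. This gives $x_e^d\le2L\|y\|_\infty^d$ for every edge.

For (b), it suffices to compare the sums of the $j$ largest entries for every $j$, because weak majorization implies domination in every monotone symmetric norm [16]. Let $\tau$ be the $j$-th largest entry of $y$, and put $T=\sum_e\max\{0,y_e-\tau\}$. The $j$ largest entries of $y$ sum to $j\tau+T$, and
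$$\alpha(t)\le\tau+T/|\partial U_t|.$$

Let $t_1$ be the least $t\ge0$ with $\tau\Phi\operatorname{vol}(U_t)\le T$. For $t<t_1$ we have $\alpha(t)\le2\tau$, so (9) gives $t_1\le(2\tau)^dL$. By Chebyshev's sum inequality,
$$\sum_ex_e\theta_e(t_1)=\int_{t_1}^\infty\sum_{e\in\partial U_t}x_e^{1-d}\,\mathrm dt\le\int_{t_1}^\infty\alpha(t)(-N'(t))\,\mathrm dt\le\tau N(t_1)+TL\le2TL.$$
Here the integrands are zero once $U_t$ is empty. The same estimate holds for $-\varphi$.

If $\ell_e>4(2\tau)^dL$, then at least half of the interval of $e$ lies outside $[-(2\tau)^dL,(2\tau)^dL]$. Such edges therefore have total load at most $8TL$. Every other edge has load at most $2\tau(4L)^{1/d}\le8L\tau$, since $d\ge1$. Thus the $j$ largest entries of $x$ sum to at most $8L(j\tau+T)$. ◀

Lemmas 14 and 15 establish Theorem 13.

## 6 Surrogate ratios for the ∞-norm: many commodities

With many commodities, a shortest path can rise to twice the height of its endpoints. The high vertices created in this way can in turn be the endpoints of other commodities. We show that this repeated doubling determines the ratio.

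▶ **Theorem 16.** *For many commodities on a $\Phi$-expander,*
$$\rho(S,\infty,q)\lesssim(\log m)^s\;\Phi^{-1/d}\,2^{\sqrt{(2/d)\log m}}.$$
*For every sufficiently small $\Phi$, there are arbitrarily large instances on $\Phi$-expanders with*
$$\rho(S,\infty,q)\gtrsim\Phi^{-1/d}\,2^{\sqrt{(2/d)\log m}}.$$
*Moreover, a constant ratio on all $1/3$-expanders with at most $m$ edges requires $q=\Omega(\log m)$.*

We state the construction with explicit constants, so that it also applies when $q$ grows.

▶ **Lemma 17.** *Let $k,J\ge1$ be integers and $t=(J+1)/d$. There is an instance on a $1/(12k)$-expander with*
$$\rho(S,\infty,q)\ge\frac{k^{1/d}2^t}{3},\qquad\log m\le\frac d2(t+1)^2+3+s\log k.$$
*For $k=1$, the graph is a $1/3$-expander.*

**Proof.** Put $a_j=2^{j/d}$ for $0\le j<J$, and $a_J=(2^{J+1}k)^{1/d}$. Let $n_j=2\lceil a_j/2\rceil$, so that $n_j$ is even and $\max\{2,a_j\}\le n_j\le2a_j$.

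*The graph.* Take two rooted trees with roots at level $J$ and leaves at level 0. Each vertex at level $j\ge1$ has $n_j$ children. Join each leaf to a new vertex $o$ by $n_0$ parallel edges, and join the two roots by one edge. Thus a vertex at level $j$ has $n_j$ downward edges and one upward edge. The edge between the roots counts as the upward edge of both.

Suppose $o\notin U$, and let $K\ge2|U|$ be the number of downward edges of the vertices in $U$. Every edge inside $U$ is the upward edge of one of its vertices, so $|\partial U|\ge K-|U|\ge K/2$. Also $\operatorname{vol}(U)=K+|U|\le3K/2$. Hence the graph is a $1/3$-expander. Now replace every edge except the one between the roots by a path of $k$ edges, and apply Lemma 4.

The number of edges is at most $5k\prod_jn_j$. Therefore
$$\log m\le3+(J+1)+\frac{J(J+1)/2+1}{d}+s\log k\le\frac d2(t+1)^2+3+s\log k.$$

*The demands.* Give each leaf a demand $n_0$ to $o$, and route it evenly over its downward edges. For each $j<J$, pair the vertices at level $j$ with their siblings. Give each pair a demand $a_j$, routed through the common parent. Finally, give the two roots a demand $a_J$, routed over their edge.

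Each connection from a leaf to $o$ has $\ell$-length $k$. The upward connection from level $j<J$ has length $2^jk$. Thus descending from level $j$ to $o$ costs $2^jk$.

A path starting at a vertex of level $j<J$ can leave its subtree only through its upward connection or through $o$. Either choice costs at least $2^jk$. Hence two siblings at level $j$ are at distance $2^{j+1}k$, which is the length of their route. The edge between the roots has length $2^{J+1}k$, and every other path between them passes through $o$ and is at least as long. The routes from the leaves to $o$ are shortest as well. By Proposition 1 the flow is $q$-optimal, and its congestion is at least $a_J=k^{1/d}2^t$.

*A better routing.* Route every demand through $o$, splitting evenly at each downward step. Demands at level $i$ put load at most $a_i/(n_i\cdots n_j)\le2^{-(i-j)}$ on a downward edge from level $j\le i$. These loads sum to at most 2. The demands between the leaves and $o$ add at most 1, so the congestion is at most 3. ◀

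The upper bound shows that the total length above a given height must decrease essentially as fast as it does in this example.

▶ **Lemma 18.** *For many commodities on a $\Phi$-expander, $\rho(S,\infty,q)\lesssim(\log m)^s\,\Phi^{-1/d}\,2^{\sqrt{(2/d)\log m}}$.*

**Proof.** Scale the demands so that the minimum congestion is 1, and let $y$ attain it. Then $\sum_e\ell_e^s=\|x\|_q^q\le m$, and hence $\sum_e\ell_e\le m$. Choose $R$, $o$ and $h$ as in Section 4. By (7), (1) and Lemma 3, we have $R\lesssim L$.

Regard each edge as a segment of length $\ell_e$, and interpolate $h$ linearly along it. The resulting height has slope at most 1. Let $\theta_e(t)$ be the fraction of $e$ at height greater than $t$, taken to be zero if $\ell_e=0$. Define
$$N(t)=\sum_e\theta_e(t),\qquad\Lambda(t)=\sum_e\ell_e\theta_e(t),\qquad F(t)=\sum_ex_e\ell_e\theta_e(t).$$
Hölder's inequality gives
$$\Lambda(t)^q\le F(t)^dN(t). \tag{10}$$
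Put $\beta=2^{-1/\log m}$ and $\varepsilon=1-\beta$. Then $\beta\ge1/2$ and $\varepsilon\asymp1/\log m$.

*A bound on $F$.* Consider a commodity whose ends are at distance $\delta$ and whose higher end has height $H$. Its geodesics stay at height at most $H+\delta/2\le2H$. Hence it contributes nothing to $F(t)$ unless $H>t/2$, and in that case it contributes at most $\delta$ per unit of demand.

If $H>t/2$, every path between its ends has length at least $\min\{\delta,\varepsilon H\}\ge\varepsilon\delta/2$ at height greater than $\beta t/2$. Apply this to the paths of $y$. Since $y_e\le1$, we obtain
$$F(t)\le\frac2\varepsilon\,\Lambda(\beta t/2)\qquad(t>0). \tag{11}$$

*A bound on $N$.* Let $U_t=\{v:h(v)>t\}$. For $t\ge R$, this set has volume less than $m$. Therefore
$$\Lambda(\beta t)\ge\int_{\beta t}^t|\partial U_\tau|\,\mathrm d\tau\ge\varepsilon t\,\Phi\operatorname{vol}(U_t)\ge\varepsilon t\,\Phi N(t)\qquad(t\ge2R). \tag{12}$$
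Combining (10), (11) and (12) gives
$$\Lambda(t)^q\le\frac{2^d}{\varepsilon^q\Phi t}\,\Lambda(\beta t/2)^d\,\Lambda(\beta t)\qquad(t\ge2R). \tag{13}$$

*Solving the recurrence.* Let $t_0=C\varepsilon^{-q}/\Phi$, where $C$ is sufficiently large in terms of $q$. In particular, $t_0\ge\max\{1,2R\}$. Define
$$W(t)=\begin{cases}1&(0<t\le t_0),\\2^{(\log(t/t_0))^2/(2d)}&(t>t_0),\end{cases}\qquad Y=\sup_{t>0}\Lambda(t)W(t).$$
Since $h\le m$, we have $0<Y<\infty$. Choose $t$ with $\Lambda(t)W(t)>Y/2$. Necessarily $t<m$.

Suppose that $t>t_0$. For every $\gamma\ge1$,
$$\Lambda(t/\gamma)\le2\Lambda(t)\frac{W(t)}{W(t/\gamma)}\le2\Lambda(t)\,(t/t_0)^{(\log\gamma)/d}.$$
Use this with $\gamma=2/\beta$ and with $\gamma=1/\beta$. Since $(t/t_0)^{1/\log m}\le2$, we get
$$\Lambda(\beta t/2)^d\lesssim(t/t_0)\,\Lambda(t)^d,\qquad\Lambda(\beta t)\lesssim\Lambda(t).$$
The hidden constants do not depend on $C$. Substituting into (13) yields $1\lesssim1/(\varepsilon^q\Phi t_0)=1/C$, which is false for large $C$. Hence $t\le t_0$, and $Y\le2m$.

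Finally, let $H^*$ be the maximum height. A path from a highest vertex to $o$ shows that $\Lambda(H^*/2)\ge H^*/2$. If $H^*>2t_0$, it follows that $W(H^*/2)\le2m$. In all cases, therefore,
$$H^*\le2t_0\,2^{\sqrt{2d\log(2m)}}.$$
Every edge satisfies $x_e^d=\operatorname{dist}(e)\le2H^*$. Taking $d$-th roots proves the lemma. ◀

Lemma 18 is the upper bound of Theorem 16. For the lower bound, fix $k=\lfloor1/(12\Phi)\rfloor$ in Lemma 17 and let $J$ grow. Eventually $t\ge\sqrt{(2/d)\log m}-2$, as required.

For the last assertion, fix a target ratio $K\ge1$. Take $k=1$ and the least $J\ge1$ with $t>\log(3K)$. If $q\ge2$, Lemma 17 gives a $1/3$-expander with $2^{O_K(q)}$ edges on which the ratio exceeds $K$. If $1<q<2$, join two vertices by one edge and by $n=\lceil2K\rceil+1$ disjoint paths of two edges, and hang this choice on the value of $2^{1/d}$: when $2^{1/d}\ge n$, a unit demand puts load at least $1/2$ on the direct edge, while congestion $1/(n+1)$ is feasible. This graph is a $1/3$-expander, since a set containing at most one of the two terminals either has boundary equal to its volume or has boundary at least $n+1$ and volume at most $3n+1$. When $2^{1/d}<n$, the exponent $d$ is bounded below in terms of $K$, and Lemma 17 again gives a graph with $O_K(1)$ edges. This completes the proof of Theorem 16.
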